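# A Merit Function for the Generalized Complementarity Problem with Gradient Exponent n + 1 under the P₀ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima showed that a stationary point of the Fischer–Burmeister merit function solves the generalized complementarity problem (GCP) if the Jacobians satisfy a $P_0$ condition. We introduce an explicit, continuously differentiable merit function for which this statement becomes a quantitative estimate. For continuously differentiable data on $\Re^n$, the natural residual at an $\varepsilon$-stationary point is at most $C(\delta+\varepsilon^{1/(n+1)})$, where $\delta$ measures the violation of the $P_0$ condition. Here the sum of the two Jacobians is assumed to be nonsingular, and $C$ depends only on $n$, the determinant of this sum, and the size of the function values and Jacobians at the point. No continuously differentiable merit function that is uniformly comparable to the squared natural residual admits such an estimate with a better power of $\varepsilon$ or of $\delta$. For the separable functions in this class, including the Fischer–Burmeister merit function, the two powers cannot exceed $2^{-n}$ and $2^{1-n}$. The new function retains the level set and error bound properties of the Fischer–Burmeister merit function.

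**Key words.** Generalized complementarity problem, merit function, approximate stationary point, $P_0$-matrix, gradient inequality, regularization.

**AMS subject classifications.** 90C33, 90C30.

## 1 Introduction

Given continuously differentiable mappings $F,G:\Re^n\to\Re^n$, the *generalized complementarity problem* GCP$(F,G)$ asks for a point $x$ with

$$F(x)\ge0,\qquad G(x)\ge0,\qquad F(x)^TG(x)=0 .$$

The choice $G(x)\equiv x$ gives the nonlinear complementarity problem NCP$(F)$. The solutions are the zeros of the *natural residual* $r(x):=\min\{F(x),G(x)\}$, where the minimum is taken componentwise.

Kanzow and Fukushima [11] used Fischer's function [7] to form the merit function

$$\Psi(x):=\frac12\sum_{i\in I}\phi(F_i(x),G_i(x))^2,\qquad \phi(a,b):=a+b-\sqrt{a^2+b^2}. \tag{1}$$

Their main result [11, Theorem 3.3] says that a stationary point $x$ of $\Psi$ is a solution if $G'(x)$ is nonsingular and $F'(x)G'(x)^{-1}$ is a $P_0$-matrix. It extends a theorem of Facchinei and Soares [6] for NCP$(F)$. Their error bounds rest on the fact that $V=\Psi$ satisfies

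$$\kappa^{-2}\|r(x)\|^2\le V(x)\le\kappa^2\|r(x)\|^2 \tag{2}$$

with a constant $\kappa\ge1$ that does not depend on the problem.

The stationary points of $\Psi$ were analyzed further by De Luca, Facchinei and Kanzow [4] for NCP$(F)$, and by Jiang, Fukushima, Qi and Sun [10] for GCP$(F,G)$. Related theorems hold for the functions of Kanzow and Kleinmichel [12] and of Chen, Chen and Kanzow [2]. These theorems concern points where the gradient is exactly zero. Quantitative estimates are known under stronger hypotheses. For instance, Li, Meng and Yang [14] prove a Kurdyka–Łojasiewicz inequality for the D-gap function under a restricted form of strong monotonicity. We ask how large the residual can be if the gradient is merely small and the $P_0$ condition holds only approximately, and which merit function gives the best answer.

Our merit function is defined as follows. For $z=(a,b)\in\Re^n\times\Re^n$, let $p=p(z)$ and $q=q(z)$ have the components

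$$p_i:=\phi(a_i,b_i),\qquad q_i:=\omega(a_i+b_i),\qquad\text{where}\quad \omega(y):=\frac{y}{2\sqrt n\,(1+|y|)} . \tag{3}$$

Since $\|q\|\le\frac12$, the equation

$$\varrho=\|p+\varrho q\| \tag{4}$$

has exactly one solution $\varrho\ge0$. We set

$$\varrho(z):=\frac{p^Tq+\sqrt{(p^Tq)^2+(1-\|q\|^2)\|p\|^2}}{1-\|q\|^2},\qquad \Theta(x):=\frac12\,\varrho(F(x),G(x))^2 . \tag{5}$$

Like $\Psi$, the function $\Theta$ is computed from $F(x)$ and $G(x)$ in $O(n)$ operations, is continuously differentiable, and satisfies (2). We prove that, wherever $F'(x)+G'(x)$ is nonsingular,

$$\|r(x)\|\le C\left(\delta(x)+\|\nabla\Theta(x)\|^{1/(n+1)}\right). \tag{6}$$

The number $\delta(x)$ vanishes under the hypothesis of [11], and it is at most $\eta$ if $F'(x)G'(x)^{-1}$ becomes a $P_0$-matrix when $\eta\ge0$ is added to its diagonal. The constant $C$ is explicit in $n$, $\det(F'(x)+G'(x))$ and the size of $F,G,F',G'$ at $x$.

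We also show that neither power in (6) can be improved, uniformly over problems, by any continuously differentiable merit function satisfying (2) with a fixed $\kappa$. Moreover, the change of merit function is necessary when $n\ge2$: for separable functions such as $\Psi$, the number $n+1$ must be replaced by at least $2^n$. To our knowledge, neither (6) nor these lower bounds have appeared before.

The construction draws on two earlier ideas. The term $\varrho q$ is a bounded variant of Tikhonov regularization, which Facchinei and Kanzow [5] studied for $P_0$ problems. Sun [16] treats the regularization parameter as an additional unknown in a Newton method; see also [3]. Here the parameter is eliminated by equating it with the norm of the regularized residual. The resulting equation (4) is known in Finsler geometry as the navigation description of a Randers norm [1].

Section 2 collects the matrix estimates that we need. The estimate (6) is proved in Section 3, and its optimality is the subject of Section 4. Section 5 treats level sets, error bounds and the gradient method, and Section 6 records some limitations.

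*Notation:* We write $I=\{1,\dots,n\}$ and denote the identity matrix by $E$. Vector norms are Euclidean, matrix norms are spectral, and $\sigma_{\min}$ is the smallest singular value. For a vector $y\ne0$ we put $\hat y:=y/\|y\|$, and $\hat0:=0$.

## 2 Mathematical Background

We begin with an inequality of Tseng [18, Lemma 3.1] and two standard matrix classes.

**2.1 Lemma.** *For all $a,b\in\Re$,*
$$(2-\sqrt2)\,|\min\{a,b\}|\le|\phi(a,b)|\le(2+\sqrt2)\,|\min\{a,b\}| .\qquad\square$$

**2.2 Definition.** A matrix $M\in\Re^{n\times n}$ is

(a) a *$P_0$-matrix* (*$P$-matrix*) if all its principal minors are nonnegative (positive);

(b) a *$P_*(\nu)$-matrix*, $\nu\ge0$, if $x^TMx\ge-4\nu\sum_{i\in I}\max\{0,x_i[Mx]_i\}$ for all $x\in\Re^n$. $\square$

The $P_*(0)$-matrices are the positive semidefinite matrices, not necessarily symmetric. The next definition treats the two Jacobians of GCP$(F,G)$ on an equal footing.

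**2.3 Definition.** Let $A,B\in\Re^{n\times n}$. For $t\in[0,1]^n$ and $T=\operatorname{diag}(t)$, put $J(t):=TA+(E-T)B$. For $\tau\in[0,\frac12]$, put
$$s(A,B;\tau):=\min\{\sigma_{\min}(J(t))\mid t\in[\tau,1-\tau]^n\}.$$
The *defect* $\delta(A,B)$ is the smallest $\delta\in[0,\frac12]$ such that $J(t)$ is nonsingular for all $t$ in the open cube $(\delta,1-\delta)^n$. $\square$

Clearly $s$ is nondecreasing in $\tau$, and $\delta(A,B)<\frac12$ exactly when $A+B$ is nonsingular. The function $\det J(t)$ is affine in each $t_i$. Hence $\delta(A,B)=0$ exactly when the numbers $\det J(t)$, $t\in\{0,1\}^n$, are not all zero and do not take both signs; compare the row $W_0$-property of Sznajder and Gowda [17]. Both matrices may then be singular, as with $A=\operatorname{diag}(1,0)$ and $B=\operatorname{diag}(0,1)$.

**2.4 Lemma.** *Let $A,B\in\Re^{n\times n}$ and $\delta=\delta(A,B)$.*

*(a) If $B$ is nonsingular and $AB^{-1}+\eta E$ is a $P_0$-matrix for some $\eta\ge0$, then $\delta\le\eta$. If $\eta=0$, then also $|\det(A+B)|\ge|\det B|$.*

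*(b) If $A+B$ is nonsingular and $\delta\le\tau\le\frac12$, then*
$$s(A,B;\tau)\ge(\tau-\delta)^n\,\frac{|\det(A+B)|}{(\|A\|+\|B\|)^{n-1}} .$$

*(c) If $B$ is nonsingular and $AB^{-1}$ is a $P_*(\nu)$-matrix, then*
$$s(A,B;\tau)\ge\frac{\tau}{\sqrt{1+2\nu}\,\|B^{-1}\|}\qquad\text{for }0\le\tau\le\tfrac12 .$$

PROOF. (a) Expansion in principal minors gives $\det(N+D)\ge\det D$ for a $P_0$-matrix $N$ and a positive diagonal matrix $D$. We may assume $\eta<\frac12$. If $t\in(\eta,1-\eta)^n$, then $(1-t_i)/t_i>\eta$ for all $i$, so
$$J(t)=T\left(AB^{-1}+T^{-1}(E-T)\right)B$$
is nonsingular. The second assertion follows with $N=AB^{-1}$ and $D=E$.

(b) Choose the sign of $d(t):=\pm\det J(t)$ so that $d\ge0$ on $[\delta,1-\delta]^n$. A nonnegative affine function $g$ on $[\delta,1-\delta]$ satisfies
$$g(y)\ge\frac{\tau-\delta}{\frac12-\delta}\,g(\tfrac12)\ge2(\tau-\delta)\,g(\tfrac12)\qquad\text{for }y\in[\tau,1-\tau].$$
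Applying this to one variable after another, we get $d(t)\ge(\tau-\delta)^n|\det(A+B)|$ on $[\tau,1-\tau]^n$. It remains to use $d(t)\le\sigma_{\min}(J(t))\,\|J(t)\|^{n-1}$ and $\|J(t)\|\le\|A\|+\|B\|$.

(c) This calculation is familiar from interior point methods [13]. Let $\tau>0$, $t\in[\tau,1-\tau]^n$ and $h\in\Re^n$. Put $x=Bh$, $w=Ah$ and $y=J(t)h$. Then
$$Y_i:=\frac{y_i^2}{t_i(1-t_i)}=\frac{t_i}{1-t_i}w_i^2+\frac{1-t_i}{t_i}x_i^2+2x_iw_i\ \ge\ 4\max\{0,x_iw_i\}.$$
Thus $x^Tw\ge-\nu\sum_iY_i$, and summing the identity for $Y_i$ gives
$$\frac{\tau}{1-\tau}\|x\|^2\le(1+2\nu)\sum_{i\in I}Y_i\le\frac{1+2\nu}{\tau(1-\tau)}\|y\|^2 .$$
Since $\|h\|\le\|B^{-1}\|\,\|x\|$, the assertion follows. $\square$

## 3 Stationary Points

We first establish the properties of the function $\psi:=\frac12\varrho^2$ on $\Re^{2n}$. For $z=(a,b)$, let $(\xi_i,\zeta_i)$ be the unit vector in the direction of $(a_i,b_i)$, or zero if $a_i=b_i=0$.

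**3.1 Lemma.** *The following statements hold.*

*(a) $\frac23\|p\|\le\varrho\le2\|p\|$ and $\frac13\|\min\{a,b\}\|\le\varrho\le7\|\min\{a,b\}\|$.*

*(b) $\psi$ is differentiable, and $\nabla\psi$ is Lipschitz continuous on bounded sets.*

*(c) With $w:=p+\varrho q$, we have*
$$\frac{\partial\psi}{\partial a_i}=\frac{\alpha_iw_i}{1-\hat w^Tq},\qquad\frac{\partial\psi}{\partial b_i}=\frac{\beta_iw_i}{1-\hat w^Tq},$$
*where $\alpha_i:=1-\xi_i+\varrho\,\omega'(a_i+b_i)$ and $\beta_i:=1-\zeta_i+\varrho\,\omega'(a_i+b_i)$.*

PROOF. By (4), $|\varrho-\|p\||\le\varrho/2$. Together with Lemma 2.1, this gives (a).

For (b) and (c) we use the inequality
$$\|y\|\,\|\hat y-\hat v\|\le2\|y-v\|, \tag{7}$$
which holds for all vectors $y,v$ because $\|y\|(\hat y-\hat v)=y-v+(\|v\|-\|y\|)\hat v$. We also note that $\phi$, $\omega$ and $\omega'(y)=1/(2\sqrt n(1+|y|)^2)$ are Lipschitz continuous.

Let $W(z,\mu):=p+\mu q$ and $H:=\frac12\|W\|^2$. On bounded sets, $W_i$ is Lipschitz continuous and $|W_i|=O(\|(a_i,b_i)\|)$. In particular, $W_i^2$ has derivative zero wherever $a_i=b_i=0$. Hence $H$ is differentiable everywhere, with $\partial H/\partial\mu=W^Tq$ and
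$$\frac{\partial H}{\partial a_i}=W_i\,\bigl(1-\xi_i+\mu\,\omega'(a_i+b_i)\bigr),\qquad\frac{\partial H}{\partial b_i}=W_i\,\bigl(1-\zeta_i+\mu\,\omega'(a_i+b_i)\bigr). \tag{8}$$
By (7), the products $W_i\xi_i$ and $W_i\zeta_i$ are Lipschitz continuous on bounded sets. Therefore so is $\nabla H$.

Let a tilde denote evaluation at a second point $\tilde z$. From (4),
$$|\varrho-\tilde\varrho|\le\|p-\tilde p\|+\varrho\|q-\tilde q\|+\tfrac12|\varrho-\tilde\varrho| .$$
Thus $\varrho$ and $w$ are Lipschitz continuous on bounded sets.

If $\varrho(z)>0$, then the derivative of $\frac12\mu^2-H(z,\mu)$ with respect to $\mu$ at $\mu=\varrho(z)$ is $\varrho(1-\hat w^Tq)>0$. The implicit function theorem yields
$$\nabla\psi(z)=\frac{N(z)}{1-\hat w^Tq},\qquad N(z):=(\nabla_zH)(z,\varrho(z)). \tag{9}$$
If $\varrho(z)=0$, then $w=0$ and $\psi(\tilde z)=O(\|\tilde z-z\|^2)$, so (9) holds with both sides zero. Now (c) follows from (8).

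Finally, write $e=\hat w$. The denominator in (9) lies in $[\frac12,\frac32]$, so
$$\|\nabla\psi(z)-\nabla\psi(\tilde z)\|\le2\|N-\tilde N\|+4\|N\|\left(\|e-\tilde e\|+\|q-\tilde q\|\right).$$
On bounded sets, $N$ is Lipschitz continuous and $\|N\|=O(\|w\|)$. Applying (7) to $w$ and $\tilde w$ proves (b). $\square$

By Lemma 3.1, $\Theta$ is continuously differentiable and satisfies (2) with $\kappa=5$. Its zeros are therefore the solutions of GCP$(F,G)$. We abbreviate
$$R(x):=\max_{i\in I}\bigl(|F_i(x)|+|G_i(x)|\bigr),\qquad\Gamma(x):=25\sqrt n\,(1+R(x))^2,$$
$$L(x):=\|F'(x)\|+\|G'(x)\|,\qquad\delta(x):=\delta(F'(x),G'(x)).$$
Observe that $\|r(x)\|\le\sqrt n\,R(x)\le\Gamma(x)/100$.

The next lemma is the central step. Every component is regularized in proportion to the whole residual, however small its own residual may be.

**3.2 Lemma.** *Let $F,G$ be continuously differentiable. Then, for all $x\in\Re^n$,*
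$$\|\nabla\Theta(x)\|\ge\frac19\,\|r(x)\|\ s\!\left(F'(x),G'(x);\frac{\|r(x)\|}{\Gamma(x)}\right).$$

PROOF. We apply Lemma 3.1 at $z=(F(x),G(x))$ and omit the argument $x$. Put $y_i:=\varrho\,\omega'(F_i+G_i)$ and $\lambda_i:=\alpha_i+\beta_i$. Then
$$y_i\ge\frac{\|r\|}{6\sqrt n(1+R)^2},\qquad\alpha_i,\beta_i\ge y_i,\qquad\frac12\le2-\sqrt2\le\lambda_i\le4+2y_i .$$
Since $y\mapsto y/(4+2y)$ is increasing, the numbers $t_i:=\alpha_i/\lambda_i$ satisfy
$$\min\{t_i,1-t_i\}\ge\frac{y_i}{4+2y_i}\ge\frac{\|r\|}{24\sqrt n(1+R)^2+2\|r\|}\ge\frac{\|r\|}{\Gamma}.$$
Form $J(t)$ with $A=F'(x)$ and $B=G'(x)$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. The chain rule gives
$$\nabla\Theta=\frac{J(t)^T\Lambda w}{1-\hat w^Tq}.$$
As $\|w\|=\varrho\ge\|r\|/3$, we obtain $\|\nabla\Theta\|\ge\frac23\cdot\frac12\cdot\frac13\,\sigma_{\min}(J(t))\,\|r\|$. $\square$

We can now prove our main result.

**3.3 Theorem.** *Let $F,G:\Re^n\to\Re^n$ be continuously differentiable, and let $x\in\Re^n$.*

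*(a) If $F'(x)+G'(x)$ is nonsingular, then*
$$\|r(x)\|\le\Gamma(x)\,\delta(x)+\left(\frac{9\,\Gamma(x)^nL(x)^{n-1}}{|\det(F'(x)+G'(x))|}\,\|\nabla\Theta(x)\|\right)^{1/(n+1)} .$$

*(b) If $x$ is a stationary point of $\Theta$, then $\|r(x)\|\le\Gamma(x)\delta(x)$. In particular, $x$ solves GCP$(F,G)$ if $\delta(x)=0$.*

*(c) If $G'(x)$ is nonsingular and $F'(x)G'(x)^{-1}$ is a $P_*(\nu)$-matrix, then*
$$\|r(x)\|^2\le9\sqrt{1+2\nu}\ \Gamma(x)\,\|G'(x)^{-1}\|\,\|\nabla\Theta(x)\| .$$

PROOF. (a) We may assume $\|r\|>\Gamma\delta$. Lemma 3.2 and Lemma 2.4 (b) give
$$\|\nabla\Theta\|\ge\frac{\|r\|}{9}\left(\frac{\|r\|}{\Gamma}-\delta\right)^n\frac{|\det(F'+G')|}{L^{n-1}}\ge\frac{|\det(F'+G')|}{9\,\Gamma^nL^{n-1}}\,\bigl(\|r\|-\Gamma\delta\bigr)^{n+1}.$$

(b) If $F'+G'$ is nonsingular, this follows from (a). Otherwise $\delta=\frac12$, and the assertion follows from $\|r\|\le\Gamma/100$.

(c) Combine Lemma 3.2 with Lemma 2.4 (c). $\square$

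Under the Jacobian hypothesis of [11, Theorem 3.3], Lemma 2.4 (a) turns part (a) into the following inequality.

**3.4 Corollary.** *Let $F,G$ be continuously differentiable. If $G'(x)$ is nonsingular and $F'(x)G'(x)^{-1}$ is a $P_0$-matrix, then*
$$\|\nabla\Theta(x)\|\ge\frac{|\det G'(x)|}{9\,\Gamma(x)^nL(x)^{n-1}}\,\|r(x)\|^{n+1}.\qquad\square$$

None of these statements assumes that a solution exists. Theorem 3.3 (b) also weakens the hypothesis needed for exact equivalence: all stationary points of $\Theta$ are solutions as soon as $\delta(x)<\|r(x)\|/\Gamma(x)$ outside the solution set.

## 4 Optimality of the Estimates

We call an estimate *uniform* if its constant depends on the problem and the point only through $n$ and upper bounds for $R(x)$, $L(x)$ and $1/|\det(F'(x)+G'(x))|$. The estimate in Theorem 3.3 (a) is uniform.

Our first lower bound allows the merit function to depend on the problem in an arbitrary way. Its proof uses a chain of oscillations, an idea taken from Nesterov's Chebyshev–Rosenbrock function; see [8, 9].

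**4.1 Theorem.** *Let $\kappa\ge1$, $0<\varepsilon\le1/(8\pi\kappa^2)$, $Q=[-4,4]^n$ and $G(x)=x+(5,\dots,5)^T$. For each of the statements (a)–(c) there is a $C^\infty$ mapping $F$, with $\|F'\|\le3$ and $R\le11$ on $Q$, that has the following property. Whenever $V$ is continuously differentiable and satisfies (2) on $Q$, there is a point $x\in Q$ with $\|r(x)\|\ge\varepsilon$ for which the statement holds.*

*(a) $F'$ is a $P$-matrix everywhere, and $\|\nabla V(x)\|\le(4\pi\kappa^2)^n\,\varepsilon^{n+1}$.*

*(b) $F'$ is a constant positive definite matrix, and $\|\nabla V(x)\|\le4\kappa^2\varepsilon^2$.*

*(c) $x$ is a local minimizer of $V$, and $\delta(x)\le4\kappa^2\varepsilon$.*

PROOF. Put $\eta:=2\kappa^2\varepsilon\le1/(4\pi)$.

(a) Define
$$F_1(x):=\varepsilon(x_1+2),\qquad F_i(x):=\eta\bigl(x_i-2\sin(x_{i-1}/\eta)\bigr)\quad(i\ge2).$$
The Jacobian is lower bidiagonal with positive diagonal, so it is a $P$-matrix, and its norm is at most 3. On $Q$ we have $|F_i|<1\le G_i\le9$. Hence $r=F$ and $R\le10$ there.

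Let $S:=\{x\in Q\mid|x_1|\le1,\ V(x)\le V(0)\}$. By (2), $V(0)\le4\kappa^2\varepsilon^2$. Every $x\in S$ therefore satisfies $\varepsilon\le\|r(x)\|\le\eta$, and consequently
$$|x_i-2\sin(x_{i-1}/\eta)|\le1\qquad(i\ge2). \tag{10}$$
Thus $S$ is a compact subset of $[-3,3]^n$. It suffices to bound $\gamma:=\min_S\|\nabla V\|$, and we may assume $\gamma>0$.

By Peano's theorem, the problem $\dot x=-\nabla V(x)$, $x(0)=0$, has a maximal solution in the interior of $Q$. It stays in $S$ as long as $|x_1|\le1$. If it never left $S$, it would exist for all positive times and $V$ would decrease at rate at least $\gamma^2$, which is impossible. So there is a first time at which $|x_1|=1$. If $\ell$ is the length of the curve up to that time, then
$$\gamma\,\ell\le\int\|\nabla V\|\,\|\dot x\|\le V(0)\le4\kappa^2\varepsilon^2 . \tag{11}$$

Call a time interval an *$i$-swing* if the values of $x_i$ at its endpoints differ by at least 1. The whole time interval is a 1-swing. During an $(i-1)$-swing, $x_{i-1}$ passes through at least $m:=\lfloor1/(\pi\eta)\rfloor$ consecutive points of $\eta(\frac\pi2+\pi\mathbb Z)$, and it first reaches them in monotone order. By (10), at these times we have alternately $x_i\ge1$ and $x_i\le-1$. Hence each $(i-1)$-swing contains $m-1$ nonoverlapping $i$-swings, where
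$$m-1\ge\frac1{\pi\eta}-2\ge\frac1{2\pi\eta}.$$
By induction there are at least $(2\pi\eta)^{1-n}$ nonoverlapping $n$-swings. Thus $\ell\ge(4\pi\kappa^2\varepsilon)^{1-n}$, and (11) proves (a).

(b) Keep $F_1$ and take $F_i(x):=\eta x_i$ for $i\ge2$. The same argument gives (11), and $\ell\ge1$.

(c) Take $F_1(x):=\varepsilon+\eta x_1^2$ and $F_i(x):=\eta x_i$ for $i\ge2$. The bounds on $F'$ and $R$ are immediate. On $[-1,1]^n$ we have $r=F$ and $\|r\|\ge\varepsilon$, and Lemma 2.4 (a) gives $\delta\le2\eta$. On the boundary of this cube, $\|r\|\ge\eta$ and hence $V\ge4\kappa^2\varepsilon^2>V(0)$. So $V$ attains its minimum over the cube at an interior point. $\square$

In all three examples $\det(F'+G')\ge\frac12$ at the point found. Letting $\varepsilon\to0$, we see that none of the powers in Theorem 3.3 can be improved in a uniform estimate.

The second derivatives in example (a) are unbounded as $\varepsilon\to0$. This is immaterial for merit functions of the usual form $V=\chi(F,G)$ with a fixed function $\chi$. For them, replacing $F$ by its linearization at the point found changes neither $r(x)$ nor $\nabla V(x)$, so the exponent $n+1$ is already optimal on affine problems.

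We next show that separable merit functions behave exponentially worse.

**4.2 Theorem.** *Let $\kappa\ge1$ and $V(x)=\sum_{i\in I}\varphi_i(F_i(x),G_i(x))$, where the fixed functions $\varphi_i:\Re^2\to\Re$ are continuously differentiable and*
$$\kappa^{-2}a^2\le\varphi_i(a,b)\le\kappa^2a^2\qquad\text{on }[-1,1]\times[1,3].$$
*Let $0<\varepsilon\le1/(4\kappa^4)$ and $G(x)\equiv x$. For each of the following statements there are an affine mapping $F$ and a point $x$, with $\|F'\|\le2$, $R(x)\le4$ and $\|r(x)\|\ge\varepsilon$, for which it holds.*

*(a) $F'$ is a $P_0$-matrix, and $\|\nabla V(x)\|\le(4\kappa^4\varepsilon)^{2^n}$.*

*(b) $\nabla V(x)=0$, and $\delta(x)\le(4\kappa^4\varepsilon)^{2^{n-1}}$.*

PROOF. Put $u_i:=\kappa^{-2}(4\kappa^4\varepsilon)^{2^{i-1}}$ for $i=1,\dots,n+1$. Then $u_{i+1}=\kappa^2u_i^2$ and $\kappa^2u_i\le1$. For $i\in I$, let $(a_i,b_i)$ minimize
$$\varphi_i(a,b)-u_ia+\kappa^2u_i^2(b-2)^2$$
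over $[-1,1]\times[1,3]$. Comparison with the point $(u_i/(2\kappa^2),2)$ gives
$$\kappa^{-2}a_i^2-u_ia_i+\kappa^2u_i^2(b_i-2)^2\le-\frac{u_i^2}{4\kappa^2}.$$
It follows that $u_i/(4\kappa^2)\le a_i<\kappa^2u_i\le1$. Since $u_ia_i-\kappa^{-2}a_i^2\le\kappa^2u_i^2/4$, it also follows that $|b_i-2|<\frac12$. The minimizer is therefore interior, so
$$\frac{\partial\varphi_i}{\partial a}(a_i,b_i)=u_i,\qquad v_i:=\frac{\partial\varphi_i}{\partial b}(a_i,b_i)=-2\kappa^2u_i^2(b_i-2).$$
In particular, $|v_i|\le u_{i+1}$.

Let $M$ have the entries $M_{i+1,i}:=-v_i/u_{i+1}$ for $i<n$, and zeros elsewhere. Then $M$ is a $P_0$-matrix with $\|M\|\le1$. Put $F(x):=a+M(x-b)$. At $x=b$ we have $R\le4$ and $\|r\|\ge a_1\ge\varepsilon$. With $u=(u_1,\dots,u_n)^T$,
$$\nabla V(b)=M^Tu+v=(0,\dots,0,v_n)^T .$$
Since $|v_n|\le u_{n+1}$, this proves (a).

For (b), change the entry $M_{nn}$ to $-v_n/u_n$. Then $\nabla V(b)=0$ and $|M_{nn}|\le\kappa^2u_n\le1$. Lemma 2.4 (a) gives $\delta(b)\le\kappa^2u_n$. $\square$

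On the rectangle in Theorem 4.2 we have $\min\{a,b\}=a$, so its hypothesis is a local form of (2). It holds for $\Psi$, for the implicit Lagrangian [15], and for the squares of the functions in [2, 12]. For all of these, a uniform estimate of the form (6) can contain at best the powers $\delta^{2^{1-n}}$ and $\|\nabla V\|^{2^{-n}}$.

Theorem 4.1 concerns the worst Jacobians. We finally show that, for *each* pair of Jacobians of defect zero, $\Theta$ is optimal up to a constant factor on the small diagonal regularizations of that pair. The competitors are the functions $\chi(F,G)$ that satisfy (2) and have no spurious stationary points when the defect is zero.

**4.3 Lemma.** *Let $\delta(A,B)=0$ and $0<\tau\le\frac14$. Then the minimum defining $s(A,B;\tau)$ is attained at a vertex of $[\tau,1-\tau]^n$, and*
$$s(A,B;c\tau)\ge(c/4)^n\,s(A,B;\tau)\qquad\text{for }0<c\le1 .$$

PROOF. Fix all but one coordinate of $t$ in $(0,1)$, and call the remaining one $y$. By Cramer's rule, $J(t)^{-1}=N(y)/d(y)$, where $N$ and $d$ are affine and $d>0$ on $(0,1)$. If $\|N\|\le Kd$ holds at $\tau$ and at $1-\tau$, then it holds between these points by convexity. Applying this to each coordinate proves the first assertion.

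For $y\in[c\tau,\tau]$, affine extrapolation from $\tau$ and $2\tau$ gives
$$\|N(y)\|\le2\|N(\tau)\|+\|N(2\tau)\|\le K\bigl(2d(\tau)+d(2\tau)\bigr)\le\frac{4K}{c}\,d(y),$$
because $d(y)/y$ is nonincreasing. The interval $[1-\tau,1-c\tau]$ is treated symmetrically. Enlarging the range of one coordinate at a time proves the second assertion. $\square$

**4.4 Theorem.** *Let $\kappa\ge1$, and let $\chi:\Re^{2n}\to\Re$ be continuously differentiable with*
$$\kappa^{-2}\|\min\{a,b\}\|^2\le\chi(a,b)\le\kappa^2\|\min\{a,b\}\|^2\qquad\text{for all }a,b\in\Re^n.$$
*Assume that, for every affine problem of defect zero, all stationary points of $V=\chi(F,G)$ are solutions. Let $\delta(A,B)=0$, $\varepsilon>0$ and $\tau:=8n\kappa^4\varepsilon\le\frac14$. Let $\mathcal P$ be the family of affine problems with*
$$R(0)\le3,\qquad\|r(0)\|\ge\varepsilon,\qquad F'=A+D_1B,\qquad G'=B+D_2A,$$
*where $D_1,D_2$ are diagonal with entries in $[0,2\tau]$ and $D_1D_2=0$. Then*
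$$\inf_{\mathcal P}\|\nabla V(0)\|\le C\,\inf_{\mathcal P}\|\nabla\Theta(0)\|,$$
*where $C$ depends only on $n$ and $\kappa$.*

PROOF. We first show that every gradient $(u,v)=\nabla\chi(a,b)$ satisfies
$$u_j=v_j=0\quad\text{or}\quad u_jv_j>0\qquad(j\in I). \tag{12}$$
Suppose that $u_jv_j\le0$ and $u_j\ne0$; the case $v_j\ne0$ is symmetric. Then $(a,b)$ does not minimize $\chi$, so $\min\{a,b\}\ne0$. Let $M$ have $j$th row $-v^T/u_j$ and all other rows zero. It is a $P_0$-matrix, and $M^Tu+v=0$. For $F(x)=a+Mx$ and $G(x)=b+x$, the origin is thus stationary without being a solution. This contradiction proves (12).

By Lemma 4.3, $s:=s(A,B;\tau)$ is attained at a vertex. Interchanging the $i$th rows of $A$ and $B$, together with the arguments $a_i$ and $b_i$, preserves the hypotheses and the assertion. We may therefore assume that this vertex is $(1-\tau,\dots,1-\tau)$. Put $\theta:=\tau/(1-\tau)\in[\tau,2\tau]$ and $\mu:=4\kappa^2\varepsilon$. Then there is a vector $u$ with
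$$\|u\|=\mu,\qquad\|(A+\theta B)^Tu\|\le2\mu s .$$

For $\|y\|\le\mu$ and $b\in[1,2]^n$, define
$$g(y,b):=\min_{\|a\|\le1}\bigl(\chi(a,b)-y^Ta\bigr).$$
Here $\min\{a,b\}=a$. Comparison with $a=0$ and with $a=y/(2\kappa^2)$ shows that every minimizer satisfies
$$\frac{\|y\|}{4\kappa^2}\le\|a\|\le\kappa^2\mu<1 .$$
Hence $\nabla_a\chi(a,b)=y$, and $g$ is Lipschitz continuous in $y$ with constant $\kappa^2\mu$. The function $g(y,\cdot)$ is also Lipschitz continuous, and therefore differentiable almost everywhere. At an interior point of differentiability, $\nabla_bg(y,b)=\nabla_b\chi(a,b)$ for every minimizer $a$, since $\chi(a,\cdot)-y^Ta$ touches $g(y,\cdot)$ from above.

By (12), $g(y,\cdot)$ does not depend on $b_i$ when $y_i=0$. Compare $u$ with the vector obtained from it by replacing $u_i$ by zero. This shows that $g(u,b)$ changes by at most $2\kappa^2\mu|u_i|$ as $b_i$ moves from 1 to 2. By Fubini's theorem,
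$$\int_{[1,2]^n}\ \sum_{i:\,u_i\ne0}\frac1{u_i}\frac{\partial g}{\partial b_i}(u,b)\,db\le2n\kappa^2\mu=\tau .$$
Each summand is nonnegative by (12). So there are a point $b$ and a corresponding minimizer $a$ such that
$$\|a\|\ge\varepsilon,\qquad\nabla_a\chi(a,b)=u,\qquad\nabla_b\chi(a,b)=D_0u,$$
where $D_0$ is diagonal with entries in $[0,\tau]$. Put $D_1:=\theta E-D_0$, $F(x):=a+(A+D_1B)x$ and $G(x):=b+Bx$. This problem belongs to $\mathcal P$, and
$$\|\nabla V(0)\|=\|(A+\theta B)^Tu\|\le8\kappa^2\varepsilon s . \tag{13}$$

Now consider any problem in $\mathcal P$. The $i$th row of $TF'+(E-T)G'$ is a combination of the $i$th rows of $A$ and $B$. Its coefficients are at least $t_i$ and $1-t_i$, respectively, and their sum lies in $[1,2]$. Hence $s(F',G';\tau')\ge s(A,B;\tau'/2)$ for all $\tau'\in[0,\frac12]$. Since $\Gamma(0)\le400\sqrt n$, Lemmas 3.2 and 4.3 give
$$\|\nabla\Theta(0)\|\ge\frac\varepsilon9\,s\!\left(A,B;\frac{\varepsilon}{800\sqrt n}\right)\ge\frac\varepsilon9\left(\frac c4\right)^ns,\qquad c:=\frac1{6400\,n^{3/2}\kappa^4}.$$
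Together with (13), this proves the theorem. $\square$

## 5 Level Sets, Error Bounds and Descent

Lemma 3.1 (a) gives
$$\tfrac49\,\Psi(x)\le\Theta(x)\le4\,\Psi(x)\qquad\text{for all }x\in\Re^n. \tag{14}$$
Any hypothesis that makes all level sets of $\Psi$ bounded, or makes $\sqrt\Psi$ an error bound, therefore does the same for $\Theta$. We record one instance.

**5.1 Corollary.** *Let $F,G$ be Lipschitz continuous, and suppose that for some $\mu>0$*
$$\max_{i\in I}\,[F_i(x)-F_i(y)]\,[G_i(x)-G_i(y)]\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in\Re^n.$$
*Then all level sets of $\Theta$ are bounded. If $x^*$ solves GCP$(F,G)$, there are $c_1,c_2>0$ such that $c_1\|x-x^*\|^2\le\Theta(x)\le c_2\|x-x^*\|^2$ for all $x$.*

PROOF. The same statements for $\Psi$ are Theorem 6.4 and Corollary 7.9 of [11]. Apply (14). $\square$

Theorem 3.3 also yields a rate for the residual along the gradient method.

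**5.2 Theorem.** *Let $F'$ and $G'$ be locally Lipschitz continuous. Assume that $\mathcal L:=\{x\mid\Theta(x)\le\Theta(x^0)\}$ is bounded and that $\delta(x)=0$ on $\mathcal L$. Then, for every sufficiently small fixed $h>0$, the iterates $x^{k+1}=x^k-h\nabla\Theta(x^k)$ satisfy*
$$\|r(x^k)\|=O(k^{-1/(2n)}).$$
*If, in addition, $G'$ is nonsingular and $F'(G')^{-1}$ is a $P_*(\nu)$-matrix on $\mathcal L$ for a fixed $\nu$, then $\|r(x^k)\|=O(k^{-1/2})$.*

PROOF. By Lemma 3.1 (b), $\nabla\Theta$ has a Lipschitz constant $K$ on a ball containing all points within distance 1 of $\mathcal L$. Let $hK\le1$ and $h\max_{\mathcal L}\|\nabla\Theta\|\le1$, and write $\Theta_k=\Theta(x^k)$. By induction, $x^k\in\mathcal L$ and
$$\Theta_{k+1}\le\Theta_k-\tfrac h2\|\nabla\Theta(x^k)\|^2 .$$
Let $m=n$ in the first case and $m=1$ in the second. The coefficients in Theorem 3.3 (a) and (c), respectively, are bounded on the compact set $\mathcal L$. Hence $\Theta_{k+1}\le\Theta_k(1-c\,\Theta_k^m)$ for some $c>0$. Unless a solution is reached, this implies $\Theta_{k+1}^{-m}\ge\Theta_k^{-m}+mc$. Thus $\Theta_k=O(k^{-1/m})$, and (2) completes the proof. $\square$

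## 6 Final Remarks

Under the $P_0$ condition, the best exponent in a uniform gradient inequality is $n+1$ among the merit functions satisfying (2), and $\Theta$ attains it. This is a statement about classes of problems, and a single problem may admit a better exponent. We do not claim that the dependence of the constants on $n$ and $R(x)$ is optimal.

One property of $\Psi$ is lost: $\Theta$ need not be twice differentiable at a nondegenerate solution, so the Hessian results of [11, Section 4] do not carry over. For $n=1$, $F(x)=x$ and $G(x)=1$, the quotient $\Theta(x)/x^2$ tends to $8/9$ from the right and to $8/25$ from the left of the origin. By (14), however, $\Theta$ grows quadratically near a solution whenever $\Psi$ does. Whether estimates like (6) hold for problems over nonpolyhedral cones is left open.
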